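# A Short Convergence Proof for the Multi-block-Single-probe Variance Reduced Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-block-Single-probe Variance Reduced (MSVR) estimator of Jiang et al. (2022) follows $m$ moving function values while sampling only $B_1$ of them per iteration, each with a batch of size $B_2$. Their main theorem states that the resulting method, MSVR-v2, reaches an $\epsilon$-stationary point of a coupled compositional objective in $\mathcal O(m\epsilon^{-3}/(B_1\sqrt{B_2}))$ iterations. Its proof rests on two tracking lemmas, each obtained by an exact cancellation between sampled and unsampled blocks. *Does the theorem need these lemmas?* We show that it does not. A crude bound on the increment of the estimator, which the analysis requires anyway, already controls the variance of the tracking error, and the mean takes one line to compute. This gives a short, self-contained proof that treats the two-point and single-point estimators together. It also yields the stated rate without the logarithmic factor present in the original argument.

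## 1 Introduction

We study the Finite-sum Coupled Compositional Optimization (FCCO) problem

$$
\min_{\mathbf w\in\mathbb R^d}F(\mathbf w):=\frac1m\sum_{i=1}^m f_i(g_i(\mathbf w)),\tag{1}
$$

in which each $f_i:\mathbb R^k\to\mathbb R$ is known and each $g_i:\mathbb R^d\to\mathbb R^k$ is observed with noise. An iteration may query $B_1$ of the $m$ blocks, with $B_2$ samples for each. The MSVR-v2 method of Jiang et al. (2022) keeps an estimate $\mathbf u_t$ of the inner values and an estimate $\mathbf z_t$ of the gradient. Their momentum parameters are $\beta_t$ and $\alpha_t$, and the step size is $\eta_t$.

The main result of that paper, its Theorem 2, says that with parameters

$$
\alpha_{t+1}=\mathcal O\Big(\frac{m\eta_t^2}{B_1}\Big),\quad
\beta_{t+1}=\mathcal O\Big(\frac{m^2\eta_t^2}{B_1^2}\Big),\quad
\eta_t=\mathcal O\Big(\Big(\frac{B_1\sqrt{B_2}}{m}\Big)^{2/3}(a+t)^{-1/3}\Big),\quad
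a=\mathcal O\Big(\frac{mB_2}{B_1}\Big),\tag{2}
$$

the method needs $\mathcal O(m\epsilon^{-3}/(B_1\sqrt{B_2}))$ iterations to become $\epsilon$-stationary. Two conditions accompany the result: $m=\mathcal O(\epsilon^{-1})$, from their Table 1, and $B_2\le m$, from their Appendix A.5.

The difficult part of their proof concerns the error of $\mathbf u_t$. Its square is expanded once for a sampled block and once for an unsampled block, and a correction weight $\gamma_t$ is chosen to make two cross terms cancel. The calculation is then redone for the single-point estimator. A third and much easier calculation bounds the increment $\mathbf u_{t+1}-\mathbf u_t$, which enters the error of the gradient estimate. This suggests a question.

> *Can the easy bound on the increment replace both tracking lemmas?*

It can. Given the past, the new error and the increment differ by a fixed vector, so they have the same variance. Only the mean of the error remains to be found, and that calculation is linear. Our contributions are as follows.

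- We prove the theorem from a single second-moment estimate for $\mathbf u_t$, which uses only $\|x+y+z\|^2\le3(\|x\|^2+\|y\|^2+\|z\|^2)$. The two tracking lemmas are no longer needed (Table 1).
- The same lines cover the single-point estimator. They also cover a whole interval of weights, including the original $\gamma_t$ and the constant $m/B_1$.
- We allow any slowly decreasing momentum. One choice satisfying (2) gives the stated rate exactly. The polynomial schedule of the original proof gives it up to a logarithm, as it does there.

**Table 1.** How the error of $\mathbf u_t$ is controlled.

| Analysis | Two-point estimator | Single-point estimator | Weight $\gamma_t$ |
|---|---|---|---|
| Jiang et al. (2022), Appendices A.1–A.2 | expand two cases, cancel cross terms | second expansion and cancellation | one value |
| Jiang et al. (2026), Sections 3.2–3.3 | shorter form of the same cancellation | separate lemma | one value |
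| **This paper** | mean, plus the increment bound | same proof | an interval |

## 2 Related work

We recall the earlier analyses and indicate which of their ideas we use.

Recursive gradient estimators go back to SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Cutkosky and Orabona (2019) introduced the momentum form, STORM. Like Jiang et al. (2022), we use their one-step estimate for $\mathbf z_t$ and their potential, which divides the estimation error by the step size. We also use the descent inequality of Li et al. (2021). All three are rederived below. For single-level problems, Tran-Dinh et al. (2022) avoid the logarithm of STORM through constant parameters and a large first batch. We instead begin with momentum of order $1/t$, a weighting also used in ROOT-SGD (Li et al., 2022).

For FCCO, Wang and Yang (2022) obtained an $\mathcal O(m\epsilon^{-4})$ sample complexity with moving averages. The MSVR algorithm, the theorem reproved here, and the increment bound for the two-point estimator (their Lemma 6) are due to Jiang et al. (2022). The extended version (Jiang et al., 2026) has the shortest treatment of the MSVR estimator that we know, and it still proceeds by cancellation. Hu et al. (2023) apply MSVR, with the same weight, to multi-block bilevel problems.

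The closest work outside this line is DASHA-PP (Tyurin and Richtárik, 2023), a method for distributed optimization with partial participation. In our notation, its local estimator is the two-point update with $\gamma_t=m/B_1-\beta_t$, and its analysis uses the decomposition into mean and variance. For that weight the bias in our Lemma 1 is zero, and their objective has no composition. What we add is that both MSVR estimators are harmlessly biased versions of this update, and that in FCCO the increment bound already accounts for their variance.

## 3 The Algorithm and Its Convergence

We fix the setting, examine one step of the estimator, and then state the convergence results. Appendix A contains all proofs.

### 3.1 Notations and Assumptions

Write
$$p=B_1/m,\qquad B=\min\{B_2,m\},\qquad \mathbf g=(g_1,\dots,g_m).$$
A block vector $\mathbf u=(\mathbf u^1,\dots,\mathbf u^m)$ is measured in the Euclidean norm $\|\mathbf u\|_m^2=\frac1m\sum_i\|\mathbf u^i\|^2$. Jacobians are $d\times k$ matrices with the operator norm. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

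**Definition 1.** A random point $\mathbf w$ is $\epsilon$-stationary if $\mathbb E\|\nabla F(\mathbf w)\|\le\epsilon$.

The following assumptions are those of Jiang et al. (2022), and they hold throughout.

**Assumption 1.** Every $f_i$ is $C_f$-Lipschitz and $L_f$-smooth. Every $g_i$ is $C_g$-Lipschitz and $L_g$-smooth.

**Assumption 2.** For a batch $\xi$ of size $B_2$, the estimates $g_i(\mathbf w;\xi)$ and $\nabla g_i(\mathbf w;\xi)$ are unbiased, and each has mean squared error at most $\sigma^2/B_2$.

**Assumption 3.** For all $\mathbf w,\mathbf w'$,
$$
\mathbb E\|g_i(\mathbf w;\xi)-g_i(\mathbf w';\xi)\|^2\le C_g^2\|\mathbf w-\mathbf w'\|^2,\qquad
\mathbb E\|\nabla g_i(\mathbf w;\xi)-\nabla g_i(\mathbf w';\xi)\|^2\le L_g^2\|\mathbf w-\mathbf w'\|^2.
$$

**Assumption 4.** $F(\mathbf w_1)-F_*\le\Delta_F$, where $F_*=\inf F$.

We collect the constants into
$$C_F=C_fC_g,\qquad C=\max\{1,C_f,L_f,L_g,C_g+\sigma\},\qquad L=2C^3.$$
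By Minkowski's inequality, $\mathbb E\|\nabla g_i(\mathbf w;\xi)\|^2\le C^2$.

Iteration $t$ uses a uniformly random set $\mathcal B_1^t$ of $B_1$ blocks and batches $\xi_t^i$. These are independent of each other and of the past. We write $\mathbb E_t$ and $\operatorname{Var}_t$ for moments conditional on the first $t$ iterations, which determine $\mathbf u_t$, $\mathbf z_t$ and $\mathbf w_{t+1}$.

The method starts from $(\mathbf w_1,\mathbf u_1,\mathbf z_1)$ with $\|\mathbf z_1\|\le C_F$. We put $\mathbf u_0=\mathbf u_1$ and $\Delta_u=\mathbb E\|\mathbf u_1-\mathbf g(\mathbf w_1)\|_m^2$.

**Remark:** As in the original proof, the initial error $\Delta_u$ counts as a constant. Querying each block once gives $\Delta_u\le\sigma^2$ at the cost of $\lceil m/B_1\rceil$ iterations.

### 3.2 Mean and Increment of the MSVR Estimator

For $t\ge2$, the estimator is

$$
\mathbf u_t^i=\begin{cases}(1-\beta_t)\mathbf u_{t-1}^i+\beta_tg_i(\mathbf w_t;\xi_t^i)+\gamma_t\mathbf c_t^i,&i\in\mathcal B_1^t,\\ \mathbf u_{t-1}^i,&i\notin\mathcal B_1^t,\end{cases}
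\qquad \gamma_t=\frac{1-p}{p(1-\beta_t)}+1-\beta_t.\tag{3}
$$

The correction has a two-point form and a single-point form:

$$
\mathbf c_t^i=g_i(\mathbf w_t;\xi_t^i)-g_i(\mathbf w_{t-1};\xi_t^i)\quad\text{(MSVR)},\qquad
\mathbf c_t^i=\nabla g_i(\mathbf w_t;\xi_t^i)^\top(\mathbf w_t-\mathbf w_{t-1})\quad\text{(MSVR-SP)}.
$$

We always take $0<\beta_t\le1/16$ and $\alpha_t=p\beta_t$. Since $p(\beta_t+\gamma_t)-1=(1-p)\beta_t/(1-\beta_t)$, we have

$$
|p(\beta_t+\gamma_t)-1|\le\sqrt{\beta_t}.\tag{4}
$$

This is the only property of $\gamma_t$ that we use. It says that a block is visited with probability $p$ and then moves about $1/p$ times as far as its target, so that on average it keeps pace.

Define
$$
\mathbf e_t=\mathbf u_t-\mathbf g(\mathbf w_t),\qquad s_t=\|\mathbf w_{t+1}-\mathbf w_t\|,\qquad R_t=\frac{s_t^2}{p}+\frac{p\beta_{t+1}^2}{B}.
$$

**Lemma 1.** *Suppose $s_t\le C_F\sqrt{\beta_{t+1}}$. For both MSVR and MSVR-SP,*

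$$
\mathbb E_t\mathbf e_{t+1}=(1-\alpha_{t+1})\mathbf e_t+\mathbf b_t\quad\text{with}\quad\|\mathbf b_t\|_m\le L\sqrt{\beta_{t+1}}\,s_t,\tag{5}
$$

$$
\mathbb E_t\|\mathbf u_{t+1}-\mathbf u_t\|_m^2\le3\alpha_{t+1}\beta_{t+1}\|\mathbf e_t\|_m^2+3L^2R_t.\tag{6}
$$

**Remark:** Because $\operatorname{Var}_t\mathbf e_{t+1}=\operatorname{Var}_t(\mathbf u_{t+1}-\mathbf u_t)$, these two bounds control $\mathbb E_t\|\mathbf e_{t+1}\|_m^2$. The mean removes a fraction $\alpha_{t+1}$ of the squared error, while the variance returns only a fraction $3\alpha_{t+1}\beta_{t+1}$.

### 3.3 Leveraging the Increment Bound for the FCCO Problem

Let
$$
H(\mathbf w,\mathbf u)=\frac1m\sum_{i=1}^m\nabla g_i(\mathbf w)\nabla f_i(\mathbf u^i),\qquad
\widehat H_t(\mathbf w,\mathbf u)=\frac1{B_1}\sum_{i\in\mathcal B_1^t}\nabla g_i(\mathbf w;\xi_t^i)\nabla f_i(\mathbf u^i).
$$
Then $\nabla F(\mathbf w)=H(\mathbf w,\mathbf g(\mathbf w))$ and $\|H\|\le C_F$. With $\Pi$ the projection onto the centered ball of radius $C_F$, the gradient estimate is

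$$
\mathbf z_t=\Pi\Big[(1-\alpha_t)\mathbf z_{t-1}+\alpha_t\widehat H_t(\mathbf w_t,\mathbf u_{t-1})+(1-\alpha_t)\big(\widehat H_t(\mathbf w_t,\mathbf u_{t-1})-\widehat H_t(\mathbf w_{t-1},\mathbf u_{t-2})\big)\Big].\tag{7}
$$

> **Algorithm 1: MSVR-v2 (Jiang et al., 2022)**
>
> For $t=1,\dots,T$:
> 1. Set $\mathbf w_{t+1}=\mathbf w_t-\eta_t\mathbf z_t$.
> 2. Draw $\mathcal B_1^{t+1}$ and its batches.
> 3. From these same samples, form $\mathbf u_{t+1}$ by (3) and $\mathbf z_{t+1}$ by (7).
>
> Output $\mathbf w_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

The next lemma lists routine consequences of the assumptions. Its variance bound is assumed, rather than derived, in the original proof.

**Lemma 2.** *$F$ is $L$-smooth. At fixed arguments, $\mathbb E\widehat H_t=H$, $\operatorname{Var}\widehat H_t\le L^2/B_1$, and*
$$
\mathbb E\|\widehat H_t(\mathbf w,\mathbf u)-\widehat H_t(\mathbf w',\mathbf u')\|^2\le L^2\big(\|\mathbf w-\mathbf w'\|^2+\|\mathbf u-\mathbf u'\|_m^2\big).
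$$

Three errors separate $\mathbf z_t$ from $\nabla F(\mathbf w_t)$:
$$
Z_t=\|\mathbf z_t-H(\mathbf w_t,\mathbf u_{t-1})\|^2,\qquad D_t=\|\mathbf u_t-\mathbf u_{t-1}\|_m^2,\qquad U_t=\|\mathbf e_t\|_m^2.
$$
Their weighted sum $V_t=Z_t/(4L^2)+D_t+U_t$ behaves like the error of a single STORM estimator.

**Lemma 3.** *If $\eta_t\le\sqrt{\beta_{t+1}}$, then*
$$
\|\mathbf z_t-\nabla F(\mathbf w_t)\|^2\le6L^2V_t,\qquad
\mathbb E_tV_{t+1}\le\Big(1-\frac{\alpha_{t+1}}2\Big)V_t+8L^2R_t.
$$

One telescoping sum now gives a bound for every slowly decreasing schedule.

**Theorem 1.** *Run Algorithm 1, with either estimator, using deterministic parameters such that*

$$
\beta_1=\frac1{16},\qquad0\le\frac1{\beta_{t+1}}-\frac1{\beta_t}\le\frac p4,\qquad\alpha_t=p\beta_t,\qquad\eta_t=\frac{p\sqrt{\beta_{t+1}}}{32L^2}.\tag{8}
$$

*Let $S=\frac pB\sum_{t=1}^T\beta_{t+1}^{3/2}$ and $A=64L^2(\Delta_F+4\Delta_u+1+8L^2S)$. Then*
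$$
\mathbb E\|\nabla F(\mathbf w_\tau)\|^2\le\frac{A}{pT\sqrt{\beta_{T+1}}}.
$$

The main theorem follows by choosing the schedule.

**Theorem 2.** *Let $a=64B/p$ and $\bar\beta_{t+1}=(64+pt/B)^{-2/3}$. For $0\le t\le T$, take either*
$$
\text{(i)}\quad\beta_{t+1}=\max\{(16+pt/4)^{-1},\ \bar\beta_{T+1}\}\qquad\text{or}\qquad\text{(ii)}\quad\beta_{t+1}=\bar\beta_{t+1},
$$
*with $\alpha_t$ and $\eta_t$ as in (8). Both choices satisfy (2), and with either estimator*

$$
\mathbb E\|\nabla F(\mathbf w_\tau)\|^2\le A\left[\frac{4m}{B_1T}+\Big(\frac{m}{B_1\sqrt B\,T}\Big)^{2/3}\right],\tag{9}
$$

*where $S\le3$ for (i) and $S\le\ln(1+T/a)$ for (ii). In particular, under (i) the output is $\epsilon$-stationary for*
$$
T=\mathcal O\Big(\frac{m\epsilon^{-2}}{B_1}+\frac{m\epsilon^{-3}}{B_1\sqrt B}\Big).
$$
*When $B_2\le m=\mathcal O(\epsilon^{-1})$, this is $\mathcal O\big(m\epsilon^{-3}/(B_1\sqrt{B_2})\big)$. The hidden constants do not depend on $m$, $B_1$, $B_2$ or $\epsilon$.*

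**Remark:** Choice (i) proves Theorem 2 of Jiang et al. (2022) as stated. It uses the horizon $T$, which is an input of their algorithm. Choice (ii) is the schedule in their proof. Their bound for it contains $\ln(1+T)$, through the quantity $M$ of their Appendix A.5, and the final $\mathcal O(\cdot)$ there suppresses this factor. We do not claim that the logarithm can be removed for (ii).

**Remark:** Both theorems hold unchanged for every $\gamma_t$ satisfying (4), for example $\gamma_t=m/B_1$.

## 4 Conclusion and Future Work

We have derived the $\mathcal O(\epsilon^{-3})$ guarantee of MSVR-v2 from the mean and the increment of its inner estimator. The exact cancellation behind earlier analyses is unnecessary, and the single-point estimator needs no proof of its own. We have not treated the companion results on MSVR-v1, MSVR-v3, or convex and Polyak–Łojasiewicz objectives. It would be natural to try the same argument on them and on multi-block bilevel problems.

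## A Analysis

In the step from $t$ to $t+1$, we abbreviate $\alpha_{t+1},\beta_{t+1},\gamma_{t+1},\mathbf c_{t+1}^i$ to $\alpha,\beta,\gamma,\mathbf c^i$.

### A.1 Proof of Lemma 1

Put $\delta^i=g_i(\mathbf w_{t+1})-g_i(\mathbf w_t)$ and $\mathbf n^i=g_i(\mathbf w_{t+1};\xi_{t+1}^i)-g_i(\mathbf w_{t+1})$. Update (3) reads

$$
\mathbf u_{t+1}^i-\mathbf u_t^i=\mathbf 1\{i\in\mathcal B_1^{t+1}\}\,\big[-\beta\mathbf e_t^i+\beta\mathbf n^i+(\beta\delta^i+\gamma\mathbf c^i)\big].\tag{10}
$$

The indicator has mean $p$ and is independent of the bracket. By (4), $0\le\gamma\le\beta+\gamma\le2/p$. For both corrections,
$$
\|\delta^i\|\le Cs_t,\qquad\mathbb E_t\|\mathbf c^i\|^2\le C^2s_t^2,\qquad
\|\mathbb E_t\mathbf c^i-\delta^i\|\le\tfrac12L_gs_t^2\le\tfrac12C^3\sqrt\beta\,s_t.
$$
The last difference is zero for MSVR and is a first-order Taylor remainder for MSVR-SP.

Since $\mathbf e_{t+1}^i=\mathbf e_t^i-\delta^i+(\mathbf u_{t+1}^i-\mathbf u_t^i)$, taking the mean of (10) gives
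$$
\mathbb E_t\mathbf e_{t+1}^i=(1-\alpha)\mathbf e_t^i+\underbrace{\big(p(\beta+\gamma)-1\big)\delta^i+p\gamma\,(\mathbb E_t\mathbf c^i-\delta^i)}_{\mathbf b_t^i}.
$$
By (4), $\|\mathbf b_t^i\|\le(C+C^3)\sqrt\beta\,s_t\le L\sqrt\beta\,s_t$, which proves (5).

Bounding the three terms of (10) separately, the last by Minkowski's inequality, gives
$$
\mathbb E_t\|\mathbf u_{t+1}^i-\mathbf u_t^i\|^2\le3p\Big(\beta^2\|\mathbf e_t^i\|^2+\frac{\beta^2\sigma^2}{B_2}+\frac{4C^2s_t^2}{p^2}\Big).
$$
Averaging over $i$ proves (6), because $\sigma^2\le4C^2\le L^2$ and $B\le B_2$. ∎

### A.2 Proof of Lemma 2

Let $\mathbf h_i=\nabla g_i(\mathbf w;\xi_t^i)\nabla f_i(\mathbf u^i)$, and let $\mathbf h_i'$ be the same expression at $(\mathbf w',\mathbf u')$. Then
$$
\mathbf h_i-\mathbf h_i'=\big(\nabla g_i(\mathbf w;\xi_t^i)-\nabla g_i(\mathbf w';\xi_t^i)\big)\nabla f_i(\mathbf u^i)+\nabla g_i(\mathbf w';\xi_t^i)\big(\nabla f_i(\mathbf u^i)-\nabla f_i(\mathbf u'^i)\big).
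$$
Hence $\mathbb E\|\mathbf h_i-\mathbf h_i'\|^2\le2C^4(\|\mathbf w-\mathbf w'\|^2+\|\mathbf u^i-\mathbf u'^i\|^2)$. Jensen's inequality over the sampled blocks gives the displayed bound of the lemma. The same splitting, with exact Jacobians and with $\mathbf u=\mathbf g(\mathbf w)$ and $\mathbf u'=\mathbf g(\mathbf w')$, shows that $\nabla F$ has Lipschitz constant $C_fL_g+C_g^2L_f\le L$.

Unbiasedness follows from Assumption 2 and uniform sampling. For the variance, put $X_i=\mathbf h_i-H(\mathbf w,\mathbf u)$. Then $\sum_i\mathbb EX_i=0$ and $\sum_i\mathbb E\|X_i\|^2\le\sum_i\mathbb E\|\mathbf h_i\|^2\le mC^4$. If $q$ is the probability that two given blocks are both sampled, then
$$
B_1^2\operatorname{Var}\widehat H_t=p\sum_i\mathbb E\|X_i\|^2+q\sum_{i\ne j}\langle\mathbb EX_i,\mathbb EX_j\rangle\le B_1C^4\le B_1L^2,
$$
since the second sum equals $-\sum_i\|\mathbb EX_i\|^2$. ∎

### A.3 Proof of Lemma 3

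By Lemma 2 and Jensen's inequality, $H$ is $L$-Lipschitz in $\mathbf u$. The triangle and Cauchy–Schwarz inequalities give the first claim:
$$
\|\mathbf z_t-\nabla F(\mathbf w_t)\|\le\sqrt{Z_t}+L\sqrt{D_t}+L\sqrt{U_t}\le L\sqrt{6V_t}.
$$

For the second claim, note that if $\mathbb E_tX=(1-\alpha)\mathbf x+\mathbf b$, then convexity of the squared norm gives

$$
\mathbb E_t\|X\|^2=\|\mathbb E_tX\|^2+\operatorname{Var}_tX\le(1-\alpha)\|\mathbf x\|^2+\frac{\|\mathbf b\|^2}{\alpha}+\operatorname{Var}_tX.\tag{11}
$$

First take $X=\mathbf e_{t+1}$ with the norm $\|\cdot\|_m$. Lemma 1 applies because $s_t\le\eta_tC_F$. The variance of $X$ equals that of $\mathbf u_{t+1}-\mathbf u_t$, so it is at most $\mathbb E_tD_{t+1}$. By (5), $\|\mathbf b_t\|_m^2/\alpha\le L^2s_t^2/p$. Therefore

$$
\mathbb E_tU_{t+1}\le(1-\alpha)U_t+L^2R_t+\mathbb E_tD_{t+1}.\tag{12}
$$

Next take $X=\tilde{\mathbf z}-H(\mathbf w_{t+1},\mathbf u_t)$, where $\tilde{\mathbf z}$ is $\mathbf z_{t+1}$ before projection. Since $\|H\|\le C_F$, we have $Z_{t+1}\le\|X\|^2$. By (7) and Lemma 2, $\mathbb E_tX=(1-\alpha)(\mathbf z_t-H(\mathbf w_t,\mathbf u_{t-1}))$ and
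$$
\operatorname{Var}_tX\le\frac{2L^2\alpha^2}{B_1}+2L^2(s_t^2+D_t).
$$
As $\alpha^2/B_1=p\beta^2/m\le p\beta^2/B$, inequality (11) yields

$$
\mathbb E_tZ_{t+1}\le(1-\alpha)Z_t+2L^2(D_t+R_t).\tag{13}
$$

Insert (12) and (13) into the definition of $V_{t+1}$, and bound both copies of $\mathbb E_tD_{t+1}$ by (6):
$$
\mathbb E_tV_{t+1}\le(1-\alpha)\frac{Z_t}{4L^2}+\frac{D_t}2+(1-\alpha+6\alpha\beta)U_t+\Big(7L^2+\frac12\Big)R_t.
$$
Since $6\beta\le1/2$, $\alpha\le1$ and $L\ge1$, the right side is at most $(1-\alpha/2)V_t+8L^2R_t$. ∎

### A.4 Proof of Theorem 1

The parameters satisfy $\eta_t\le\sqrt\beta$ and $L\eta_t\le1/2$. Smoothness, the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, and Lemma 3 give
$$
F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac{\eta_t}2\|\nabla F(\mathbf w_t)\|^2-\frac{\eta_t}4\|\mathbf z_t\|^2+3L^2\eta_tV_t.
$$
Divide the recursion of Lemma 3 by $\sqrt\beta$. With $s_t=\eta_t\|\mathbf z_t\|$ and the value of $\eta_t$ in (8), it becomes
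$$
\frac{\mathbb E_tV_{t+1}}{\sqrt\beta}\le\sqrt\beta\Big(\frac1\beta-\frac p2\Big)V_t+\frac{\eta_t}4\|\mathbf z_t\|^2+\frac{8L^2p\beta^{3/2}}B.
$$
Add the two inequalities. The terms in $\|\mathbf z_t\|^2$ disappear. Since $3L^2\eta_t\le p\sqrt\beta/4$, condition (8) bounds the coefficient of $V_t$ by
$$
\sqrt{\beta_{t+1}}\Big(\frac1{\beta_{t+1}}-\frac p4\Big)\le\frac{\sqrt{\beta_{t+1}}}{\beta_t}\le\frac1{\sqrt{\beta_t}}.
$$
Thus the nonnegative potential $\Gamma_t=\mathbb E[F(\mathbf w_t)-F_*+V_t/\sqrt{\beta_t}]$ satisfies
$$
\frac{\eta_t}2\,\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\Gamma_t-\Gamma_{t+1}+\frac{8L^2p\beta_{t+1}^{3/2}}B.
$$
We have $D_1=0$ and $Z_1\le4C_F^2\le L^2$, so $\Gamma_1\le\Delta_F+4\Delta_u+1$. Summing over $t\le T$, using $\eta_t\ge\eta_T$, and dividing by $T\eta_T/2$ proves the theorem. ∎

### A.5 Proof of Theorem 2

The function $x\mapsto(64+px/B)^{2/3}$ equals $16$ at $x=0$ and has derivative in $[0,p/6]$ for $x\ge0$. So (ii) satisfies (8). Choice (i) does too, since for it
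$$
1/\beta_{t+1}=\min\{16+pt/4,\ 1/\bar\beta_{T+1}\}.
$$
For $t\le T$, both entries of this minimum are at least $1/\bar\beta_{t+1}$. Hence both choices have $\beta_{t+1}\le\bar\beta_{t+1}$, with equality at $t=T$. It follows that
$$
\eta_t\le\frac{(p\sqrt B)^{2/3}(a+t)^{-1/3}}{32L^2},\qquad
\beta_{t+1}=\frac{(32L^2\eta_t)^2}{p^2},\qquad
\alpha_{t+1}=\frac{(32L^2\eta_t)^2}{p},
$$
which gives (2) because $B\le B_2$. Also $1/\sqrt{\beta_{T+1}}\le4+(pT/B)^{1/3}$, so Theorem 1 gives (9).

For (ii), $S=\sum_{t=1}^T(a+t)^{-1}\le\ln(1+T/a)$. For (i), since $B\ge1$,
$$
S\le\int_0^\infty p\,(16+px/4)^{-3/2}\,dx+\frac{pT/B}{64+pT/B}\le2+1.
$$
In this case $A\le A_0:=64L^2(\Delta_F+4\Delta_u+1+24L^2)$, and the right side of (9) is at most $\epsilon^2$ once
$$
T\ge\frac m{B_1}\max\Big\{\frac{8A_0}{\epsilon^2},\ \frac{(2A_0)^{3/2}}{\sqrt B\,\epsilon^3}\Big\}.
$$
Jensen's inequality then gives $\mathbb E\|\nabla F(\mathbf w_\tau)\|\le\epsilon$. Finally, if $B_2\le m=\mathcal O(\epsilon^{-1})$, then $B=B_2$ and $\epsilon^{-2}=\mathcal O(\epsilon^{-3}/\sqrt{B_2})$. ∎
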